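# HOW WELL CAN AN INTERACTION HIDE FROM THE MODIFIED BLUM-KIEFER-ROSENBLATT CORRELATION? THE EXACT EXPONENT FOR POLYNOMIAL MODELS

Claude

*Autonomous unpublished manuscript*

*Abstract:* In this paper we determine how small the modified Blum-Kiefer-Rosenblatt correlation (MBKR for short) of an important predictor can be in a polynomial regression. Suppose that the predictors are independent, with laws from a fixed finite family having all moments, that the signal has bounded second moment, and that the density of the response is locally bounded below. Let the signal have total degree at most $d\ge2$ and degree at most $m$ in $X_k$, and put $r=2\min(m,d-1)$. If $X_k$ takes more than $r$ values, its MBKR is at least a constant times the $r$th power of its total effect. The constant does not depend on the number of predictors, important or not. Neither the exponent nor the number of values can be lowered. For normal predictors with arbitrary covariance, an analogous bound holds with exponent $2d-2$ and no density condition. For heteroscedastic models that are affine in $X_k$, a polynomial bound survives when $X_k$ takes at least three values and the error has a moment of order above one. With Cauchy errors it fails: we give a model with two-way interactions in which every important predictor has an exponentially small MBKR.

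*Key words and phrases:* Blum-Kiefer-Rosenblatt correlation, Butterworth polynomial, feature screening, heterogeneity, interaction, total effect.

## 1. Introduction

When thousands of predictors are recorded on a few hundred subjects, a search through their products is expensive. Marginal screening looks at one predictor at a time, in the hope that a predictor involved in an interaction leaves a trace in its own joint distribution with the response.

Let $Y$ be the response, let $\mathbf x=(X_1,\ldots,X_p)^{\mathrm T}$, and let $\mathcal A$ index the predictors on which the conditional distribution of $Y$ depends. Building on Blum, Kiefer and Rosenblatt (1961), Zhou and Zhu (2018) ranked the predictors by

$$MBKR(X_k,Y)=\iint\frac{\{F_{X_k,Y}(u,y)-F_{X_k}(u)F_Y(y)\}^2}{F_{X_k}(u)\{1-F_{X_k}(u)\}F_Y(y)\{1-F_Y(y)\}}\,dF_{X_k}(u)\,dF_Y(y),\tag{1.1}$$

with $0/0=0$. They designed this utility for interactions and heterogeneity among continuous and discrete predictors. Their simulations include a four-way interaction and Cauchy errors. Their sure screening theorem, like those of Fan and Lv (2008) and Li, Zhong and Zhu (2012), *assumes* that every important predictor has a large enough marginal utility. We ask what the model itself guarantees. Given the size of the effect of $X_k$, how small can (1.1) be, and how does the answer depend on the order of the interactions, the discreteness of $X_k$, and the tails of the error?

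Two lines of work bear on this question. In the screening literature, Fan et al. (2016) used the correlation of $X_k^2$ with $Y^2$ for two-way interactions, and Jiang and Liu (2014) handled higher orders under detectability conditions. In a related direction, De Lozzo and Marrel (2014) compared dependence measures with total effects in examples.

The second line concerns polynomial models. That a polynomial in normal variables is independent of a linear form only if it is free of that form is among the unlinking results associated with Kagan, Linnik and Rao (1973). Andoni et al. (2014) detected a variable by correlating the squared response with an orthogonal polynomial in it. We use their idea that the leading coefficient cannot cancel after squaring. That coefficient, however, can be much smaller than the effect of the variable. Chen and Meka (2020) and Damian, Lee and Bruna (2025) recovered the relevant directions of a normal design by conditioning on those already found, with constants that depend on the number of directions. To our knowledge, these works do not give the optimal relation between the effect of a predictor and its marginal dependence with the response.

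Under the conditions of Section 2, which include independent predictors and a polynomial signal, the answer is governed by one number,

$$r=2\min(m,d-1),\tag{1.2}$$

where $d$ bounds the total degree and $m$ the degree in $X_k$. A predictor with at most $r$ values can be important and exactly independent of $Y$. A predictor with more values has an MBKR of order at least the $r$th power of its total effect, and this order is attained. Thus products of distinct predictors, of any fixed order, have exponent two. Larger exponents require powers of the same predictor. We also show that heterogeneity with Cauchy errors can cancel an interaction to all orders.

Section 2 gives the exact exponent and its consequence for screening. Section 3 treats heavy-tailed heterogeneity, and Section 4 discusses limitations. All proofs are in the Supplementary Materials that follow it.

## 2. Marginal Signals in Polynomial Models

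### 2.1. The model

We consider

$$Y=P(\mathbf x,\mathbf e)+\varepsilon,\tag{2.1}$$

where $P$ is a polynomial and the errors $\mathbf e$ and $\varepsilon$ are unobserved. The vector $\mathbf e$ allows heterogeneity, as in $P=\mu(\mathbf x)+\sigma(\mathbf x)e_1$. A strictly increasing transformation of $Y$ changes none of our conclusions. We measure the importance of $X_k$ by its total effect (Homma and Saltelli (1996)),

$$T_k=E\{\operatorname{var}(P\mid\mathbf x_{-k},\mathbf e)\},$$

where $\mathbf x_{-k}$ omits $X_k$. We use two conditions.

**(C1)** The components of $(\mathbf x,\mathbf e,\varepsilon)$ are independent. Those of $(\mathbf x,\mathbf e)$ have laws in a finite family $\mathcal F$ of laws with all moments finite. The polynomial $P$ has total degree at most $d$, where $d\ge2$, and $E(P^2)\le1$. The law of $\varepsilon$ is fixed but arbitrary, and $\varepsilon=0$ is allowed.

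**(C2)** There is a positive function $b$ such that, for every $R>0$, the law of $Y$ dominates $b(R)$ times Lebesgue measure on $[-R,R]$.

If $\varepsilon$ has a positive continuous density, such as the normal or the Cauchy, then (C2) holds with $b$ depending on that density alone, because $\operatorname{pr}(|P|\le2)\ge3/4$. No sparsity or heredity is assumed.

A small example shows how an effect can cancel.

**Example 1.** Let $X_1,X_2,X_3,\varepsilon$ be independent standard normal variables and let

$$Y=(1-\delta^2X_1^2)X_2+\sqrt2\,\delta X_1X_3+\varepsilon.$$

Here $T_1=2\delta^2+2\delta^4$. Given $X_1$, however, $Y$ is $\mathcal N(0,2+\delta^4X_1^4)$. Changing $X_1$ rotates the coefficient vector of $(X_2,X_3)$ while hardly changing its length. The results below show that $MBKR(X_1,Y)$ is of exact order $\delta^8$ as $\delta\to0$.

### 2.2. The exact exponent

Throughout, $1\le m\le d$ and $r$ is given by (1.2).

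**Theorem 1. (Minimum Marginal Signal)** *Assume (C1) and (C2), and let $P$ have degree at most $m$ in $X_k$. If the support of $X_k$ has more than $r$ points, then*

$$MBKR(X_k,Y)\ge c\,T_k^{\,r},$$

*where $c>0$ depends only on $d$, $\mathcal F$, $b$ and the law of $\varepsilon$.*

For normal designs without the extra error $\varepsilon$, we can dispense with (C2) and with independence of the predictors.

**Theorem 2. (Normal Designs)** *Let $\mathbf x\sim\mathcal N(\mathbf 0,\boldsymbol\Sigma)$, where $\boldsymbol\Sigma=(\sigma_{kl})$ has unit diagonal, and let $\mathbf e$ be an independent standard normal vector. Let $Y=P(\mathbf x,\mathbf e)$ have positive variance, where $P$ has total degree at most $d$ and $d\ge2$. Put*

$$\gamma_k=E\Big(\sum_{l=1}^p\sigma_{kl}\frac{\partial P}{\partial x_l}\Big)^2\Big/\operatorname{var}(Y).$$

*Then $MBKR(X_k,Y)\ge c\,\gamma_k^{2d-2}$, where $c>0$ depends only on $d$. If $\gamma_k=0$, then $X_k$ and $Y$ are independent.*

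The quantity $\gamma_k$ is the effect of moving $X_k$ while the other predictors follow their regressions on it. It vanishes for the marginally independent predictor in the normal linear model of Example 4 of Zhou and Zhu (2018). When $\boldsymbol\Sigma$ is the identity, $T_k\le\gamma_k\operatorname{var}(Y)\le dT_k$.

**Theorem 3. (Sharpness)** *Let $X_1$ have any nondegenerate law with all moments finite, let $X_2,X_3$ be standard normal, and let $\varepsilon\sim\mathcal N(0,v)$ with $v\ge0$, all independent. There are polynomials in $(X_1,X_2,X_3)$, of total degree at most $d$ and degree at most $m$ in $X_1$, that satisfy (C1) and (C2) with a common function $b$ and have the following properties.*

1. *For a family of them indexed by $\delta\downarrow0$, we have $T_1\asymp\delta^2$ and $MBKR(X_1,Y)=O(T_1^r)$. The Kullback-Leibler divergence of the law of $(X_1,Y)$ from a product law with the same first marginal is also $O(T_1^r)$.*
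2. *If the support of $X_1$ has at most $r$ points, then for one of them $T_1>0$ although $X_1$ and $Y$ are independent.*

Hence the exponents in Theorems 1 and 2 are optimal, and so is the support condition. When $m=1$ we have $r=2$, whatever the order of the interactions. In that case a genetic marker with three classes cannot be independent of the response if it is important, whereas a binary marker can. The examples in part 1 are built from the polynomials of Butterworth's (1930) maximally flat filter.

### 2.3. A screening procedure

Let $\widehat{MBKR}(X_k,Y)$ be (1.1) evaluated at the empirical distribution of a random sample of size $n\ge2$.

Suppose that Theorem 1 applies to every predictor with $T_k>0$. Then $\mathcal A=\{k:T_k>0\}$. Indeed, a predictor with $T_k=0$ does not enter (2.1), and a predictor outside $\mathcal A$ is independent of $Y$ under (C1). Write $T_*=\min_{k\in\mathcal A}T_k$, assuming that $\mathcal A$ is not empty.

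**Theorem 4. (Sample Size for Marginal Screening)**

1. *Assume (C1) and (C2), that $Y$ is continuous, and that each predictor is continuous or finitely supported. Suppose that each predictor with $T_k>0$ has degree at most $m$ in $P$ and more than $r$ support points. There are constants $C_1,C_2$, depending only on the quantities listed in Theorem 1, such that, with*
$$t_n=C_1n^{-1}\log(np)(\log n)^2,\qquad\widehat{\mathcal A}=\{k:\widehat{MBKR}(X_k,Y)>t_n\},$$
*the condition $T_*^r\ge C_2t_n$ implies $\operatorname{pr}(\widehat{\mathcal A}=\mathcal A)\ge1-C_2/n$.*
2. *Take the models in part 1 of Theorem 3, for which $T_*\asymp T_1$, and add unimportant independent predictors $X_4,\ldots,X_p$ distributed as $X_1$. Consider any rule that scores the predictors by a common function of $\{(X_{i,k},Y_i)\}_{i=1}^n$ and retains the best $N$, breaking ties at random. If $nT_*^r\to0$, it retains $X_1$ with probability at most $N/(p-2)+o(1)$.*

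Up to the factor $\log(np)(\log n)^2$, the worst-case sample size is therefore $T_*^{-r}$, and no other marginal utility improves on the MBKR. The loss comes from looking at one predictor at a time. In Example 1, marginal methods need $n$ of order at least $\delta^{-8}$, although the covariance of $Y$ with $X_1X_3$ is detectable once $n\delta^2$ is large.

## 3. Heterogeneity with Heavy-Tailed Errors

Theorem 1 permits any tail for the additive error, but it requires moments of the errors that multiply predictors. To see whether this matters, consider

$$Y=\mu(\mathbf x)+\sigma(\mathbf x)\xi.\tag{3.1}$$

Here $\mathbf x$ is as in (C1), and $\xi$ is nondegenerate and independent of $\mathbf x$. The polynomials $\mu,\sigma$ have total degree at most $d$, degree at most one in $X_k$, and $E(\mu^2+\sigma^2)\le2$. Let $J_k$ be the sum of the total effects of $X_k$ on $\mu$ and on $\sigma$.

**Theorem 5. (The Cauchy Borderline)**

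1. *If $E|\xi|^q<\infty$ for some $q>1$ and $X_k$ has at least three support points, then*
$$MBKR(X_k,Y)\ge cJ_k^{4q/(q-1)},$$
*where $c>0$ depends only on $d$, $\mathcal F$, $q$ and the law of $\xi$.*
2. *Let $X_1,\ldots,X_4$ be independent standard normal variables, let $\xi$ be standard Cauchy, and for $0<\delta\le1/2$ let*
$$Y=\delta(X_1X_3-X_2X_4)+\{1+\delta(X_1X_4+X_2X_3)\}\xi.\tag{3.2}$$
*For each $k=1,\ldots,4$, we have $J_k=2\delta^2$. The law of $(X_k,Y)$ is within total variation distance $(1+\delta^{-1})e^{-1/\delta}$ of a product law, and*
$$MBKR(X_k,Y)\le2\pi^2(1+\delta^{-1})e^{-1/\delta}.$$

The Cauchy law has all moments of order below one, so one is the critical order for a polynomial bound. Model (3.2) combines three ingredients of the simulations of Zhou and Zhu (2018): two-way interactions, heterogeneity and Cauchy errors. Together they hide all four important predictors at once. The reason is that the Cauchy density is harmonic in its complex location-scale parameter (McCullagh (1996)).

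## 4. Discussion

For the models of Section 2, the usual assumption on marginal signals can be replaced by one on total effects, at a cost that is exactly the exponent $r$. The standardization that distinguishes the MBKR from the original correlation is used in the proof of Theorem 2. There it lets a Gaussian isoperimetric inequality take the place of (C2).

Several questions remain. Our constants are not explicit, and we have not determined their dependence on $d$. We do not claim that the exponent in part 1 of Theorem 5 or the logarithms in Theorem 4 are optimal. Dependent non-normal designs, including the multivariate $t$ design of Zhou and Zhu (2018), are not covered.

## Supplementary Materials

Below, $c$ and $C$ are positive constants that depend only on the quantities allowed in the statement being proved, and $\|\cdot\|_q$ is the $L^q$ norm. Write $X=X_k$, $F=F_X$, $G=F_Y$ and

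$$D(u,y)=\operatorname{cov}\{I(X\le u),I(Y\le y)\}.$$

Let $f$ be the density of the absolutely continuous part of $G$. A *test function* is a smooth $\psi$ whose derivative has compact support. Its energy is

$$\mathcal E(\psi)=\int_{\{\psi'\ne0,\ 0<G<1\}}\frac{\psi'(y)^2G(y)\{1-G(y)\}}{f(y)}\,dy.$$

### S1. Four lemmas

The first lemma is a standard form of hypercontractivity; compare Mossel, O'Donnell and Oleszkiewicz (2010).

**Lemma 1.** *Let $Q$ be a polynomial of degree at most $d$ in independent variables $W_i$ with laws in $\mathcal F$. For $q\ge2$, $\|Q\|_q\le C\|Q\|_2$, where $C$ depends only on $q,d,\mathcal F$. Consequently $\|Q\|_2\le C\|Q\|_1$.*

*Proof.* We use induction on $d$, the case $d=0$ being trivial. The $i$th martingale difference of $Q$ has the form

$$Q_i=\sum_{l=1}^dh_{il}(W_i)Q_{il}(W_1,\ldots,W_{i-1}).$$

Here $h_{il}$ is the orthonormal polynomial of degree $l$ for $W_i$, omitted if it does not exist, and $Q_{il}$ has degree at most $d-1$. Burkholder's and Minkowski's inequalities, followed by the induction hypothesis, give

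$$\|Q-EQ\|_q^2\le C\sum_i\|Q_i\|_q^2\le C\sum_{i,l}\|Q_{il}\|_q^2\le C\sum_{i,l}\|Q_{il}\|_2^2=C\operatorname{var}(Q).$$

The last assertion follows from $\|Q\|_2\le\|Q\|_1^{1/3}\|Q\|_4^{2/3}$. $\square$

**Lemma 2.** *Suppose that $X$ has all moments and more than $r$ support points. There are bounded functions $g_1,\ldots,g_r$, determined by $F$ and $r$, with $E\{g_j(X)X^i\}=I(i=j)$ for $0\le i\le r$. They can be chosen so that, for every $Y$ and every test function $\psi$ of finite energy,*

$$[E\{g_j(X)\psi(Y)\}]^2\le C\,\mathcal E(\psi)\,MBKR(X,Y).$$

*Proof.* For bounded measurable $w$, put $g_w(x)=\int\{I(x\le u)-F(u)\}w(u)\,dF(u)$. This function is bounded and $Eg_w(X)=0$. We claim that the linear map $w\mapsto(E\{g_w(X)X^i\})_{i=1}^r$ is onto $\mathbb R^r$.

Otherwise there is a nonconstant polynomial $h$ of degree at most $r$ such that $\Gamma(u)=\operatorname{cov}\{I(X\le u),h(X)\}$ vanishes on a set of full $F$-measure. If $F(u)=0$, then $\Gamma(u)=0$. If $F(u)>0$, there are points $u_n\le u$ of that set with $I(X\le u_n)\to I(X\le u)$ almost surely, so again $\Gamma(u)=0$. Hence $h(X)$ is almost surely constant, which is impossible with more than $r$ support points. This proves the claim, and we choose each $g_j$ of the form $g_w$.

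Since $\psi(Y)=\psi(\infty)-\int I(Y\le y)\psi'(y)\,dy$,

$$E\{g_w(X)\psi(Y)\}=-\iint D(u,y)\psi'(y)w(u)\,dy\,dF(u).$$

By the Cauchy-Schwarz inequality, the square of the right side is at most

$$\|w\|_\infty^2\,\mathcal E(\psi)\iint\frac{D^2}{G(1-G)}\,dG\,dF.$$

The double integral is at most $MBKR(X,Y)$. $\square$

**Lemma 3.** *Let $Q(s)=\sum_{i=0}^mB_is^i$ have random coefficients with $\|B_0\|_2\le K$ and $\max_{i\ge1}\|B_i\|_2=1$. If $m=d$, suppose that $B_d$ is nonrandom. For $a=1,2$, let $\alpha_{aj}$ be the coefficient of $s^j$ in $E\{Q(s)^a\}$. Then*

$$\max_{a=1,2}\ \max_{1\le j\le r}|\alpha_{aj}|\ge c(K,d)>0.$$

*Proof.* The $\alpha_{aj}$ are linear functions of the Gram matrix of $(1,B_0,\ldots,B_m)$. The positive semidefinite matrices that obey the stated constraints form a compact set. It therefore suffices to show that the $\alpha_{aj}$ cannot all vanish for vectors $1,B_0,\ldots,B_m$ in a Euclidean space that obey them.

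Suppose they do. If $m=d$, then $d\le r$ and $B_d$ is a multiple of the vector $1$, so $\alpha_{1d}=0$ forces $B_d=0$. In every case, the largest index $l$ with $B_l\ne0$ satisfies $1\le l\le\min(m,d-1)$. Then $2l\le r$ and $\alpha_{2,2l}=\|B_l\|^2>0$, a contradiction. $\square$

The next lemma reduces Theorems 1 and 2 to the construction of two test functions. Let $U$ be uniform on $(0,1)$ and independent of everything else. Let $P^\circ$ denote $P$ with $X$ replaced by $UX$.

**Lemma 4.** *Assume (C1), relaxed to $E(P^2)\le2$, and the degree and support conditions of Theorem 1. Each moment of $P^\circ$ is bounded in terms of its order, $d$ and $\mathcal F$. Moreover, there are $\eta,c>0$, depending only on $d$ and $\mathcal F$, with the following property. Let $\psi_1,\psi_2$ be test functions of finite energy, and put $\Delta_a(y)=E\psi_a(y+\varepsilon)-y^a$. If*

$$E\big[|X|\{\Delta_a^{(l)}(P^\circ)\}^2\big]\le\eta^2\qquad(a=1,2;\ l=1,\ldots,r),\tag{S.1}$$

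*then $MBKR(X,Y)\max_a\mathcal E(\psi_a)\ge cT_k^r$.*

*Proof. Step 1: rescaling.* Write $P=\sum_{i=0}^mA_iX^i$, where $A_i$ is a polynomial of degree at most $d-i$ in the other variables. As $m\le r$, the Gram matrix of $(1,X,\ldots,X^m)$ is nonsingular. Hence $\|A_i\|_2\le C$, and Lemma 1 bounds the moments of $P^\circ$.

We may assume that $T_k>0$. Put

$$\delta=\max_{1\le i\le m}\|A_i\|_2^{1/i},\qquad B_i=\delta^{-i}A_i,\qquad Q(s)=\sum_{i=0}^mB_is^i.$$

Then $0<\delta\le C$, $T_k\le C\delta^2$ and $P=Q(\delta X)$. The coefficients of $Q$ are independent of $X$ and satisfy the conditions of Lemma 3.

*Step 2: the main term.* We have

$$E\{g_j(X)P^a\}=\sum_i\alpha_{ai}\delta^iE\{g_j(X)X^i\}.$$

The terms with $i\le r$ sum to $\alpha_{aj}\delta^j$. Terms with $i>r$ occur only if $a=2$, $m=d$ and $i\in\{2d-1,2d\}$. For them, $|\alpha_{2i}|\le2|B_d|$ and $\delta^i\le C\delta^j$, while $B_d=\alpha_{1d}=\delta^{-d}E\{g_d(X)P\}$. It follows that

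$$\max_{a,\,1\le j\le r}|\alpha_{aj}|\le C\max_{a,\,1\le j\le r}\delta^{-j}|E\{g_j(X)P^a\}|.$$

By Lemma 3, there are $a\in\{1,2\}$ and $1\le j\le r$ with

$$|E\{g_j(X)P^a\}|\ge c_0\delta^j,\tag{S.2}$$

where $c_0>0$ depends only on $d$ and $\mathcal F$.

*Step 3: the error term.* Hold the other variables fixed and let $h(t)=\Delta_a\{Q(\delta t)\}$. Its Taylor polynomial of degree $j-1$ at zero, evaluated at $X$, is orthogonal to $g_j(X)$. The integral form of the remainder gives

$$|E\{g_j(X)\Delta_a(P)\}|\le CE\{|X|^j|h^{(j)}(UX)|\}.$$

Put $\Lambda=(1+|X|)^d(1+\sum_{i\ge1}|B_i|)$. By the chain rule and $\delta\le C$,

$$|h^{(j)}(UX)|\le C\delta^j\Lambda^r\sum_{l=1}^j|\Delta_a^{(l)}(P^\circ)|.$$

Lemma 1 gives $E(|X|^{2j-1}\Lambda^{2r})\le C$. The Cauchy-Schwarz inequality and (S.1) now yield $|E\{g_j(X)\Delta_a(P)\}|\le C\eta\delta^j$.

Choose $\eta$ with $C\eta\le c_0/2$. Since $\varepsilon$ is independent of $(X,P)$, (S.2) gives

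$$|E\{g_j(X)\psi_a(Y)\}|=|E[g_j(X)\{P^a+\Delta_a(P)\}]|\ge c_0\delta^j/2\ge c\delta^r\ge cT_k^{r/2}.$$

Lemma 2 completes the proof. $\square$

### S2. Proof of Theorem 1

Fix a smooth $\chi$ with values in $[0,1]$, equal to one on $[-1,1]$ and to zero outside $[-2,2]$. For large $R$, put $y_R=E\{\varepsilon\chi(\varepsilon/R)\}/E\{\chi(\varepsilon/R)\}$, and define test functions by

$$\psi_1'(y)=\chi(y/R),\qquad\psi_2'(y)=2(y-y_R)\chi(y/R).$$

Bounded convergence gives $y_R/R\to0$, so we may assume that $R\ge1$ and $|y_R|\le R$.

For $a\le l\le r$, the derivative $\psi_a^{(l)}$ is bounded uniformly in $R$. On $(-R,R)$ it equals the $l$th derivative of $y^a$. Therefore

$$|\Delta_a^{(l)}(y)|\le C\operatorname{pr}(|y+\varepsilon|\ge R)\le C\{\operatorname{pr}(|\varepsilon|\ge R/2)+|y|/R\}.$$

The remaining case is $(a,l)=(2,1)$. The choice of $y_R$ makes $\Delta_2'(0)=0$, so we can integrate the bound on $\Delta_2''$. In all cases,

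$$|\Delta_a^{(l)}(y)|\le C(1+y^2)\{\operatorname{pr}(|\varepsilon|\ge R/2)+1/R\}.$$

The moments of $P^\circ$ are bounded, so (S.1) holds for some $R$ that depends only on $d$, $\mathcal F$ and the law of $\varepsilon$. By (C2), $\mathcal E(\psi_a)\le CR^3/b(2R)$. Lemma 4 gives the theorem. $\square$

### S3. Proof of Theorem 2

*Step 1: a change of variables.* The vector $(X_l-\sigma_{kl}X_k)_{l=1}^p$ is normal and independent of $X_k$. We can thus regard $P$ as a polynomial of degree at most $d$ in independent standard normal variables, one of which is $X=X_k$. In these variables, $\partial P/\partial X=\sum_l\sigma_{kl}\,\partial P/\partial x_l$. If $\gamma_k=0$, then $P$ is free of $X$, which proves the last assertion.

Normalize $P$ to have variance one and median zero, so that $E(P^2)\le2$. By the Hermite expansion, the total effect of $X$ in the new variables is at least $\gamma_k/d$, and $E|\nabla P|^2\le d$. Lemma 1 and Minkowski's inequality then bound every moment of $|\nabla P|$.

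We apply Lemma 4 with $m=d$, $r=2d-2$ and $\varepsilon=0$. For $h\ge0$,

$$E\{|X|h(UX)\}=\int h(t)\{1-\Phi(|t|)\}\,dt\le2Eh(X),$$

where $\Phi$ is the standard normal distribution function. It therefore suffices to find test functions with $\mathcal E(\psi_a)\le C$ and

$$E\{\Delta_a^{(l)}(P)\}^2\le\eta^2/2\qquad(a=1,2;\ l=1,\ldots,r).\tag{S.3}$$

*Step 2: a substitute for (C2).* The gradient of $P$ is nonzero almost everywhere, so $G$ is absolutely continuous. Put $\tau=\min(G,1-G)$ and $\nu(y)=E(|\nabla P|\mid P=y)$.

Every bounded locally Lipschitz function $h$ of a standard normal vector satisfies $E|h-Eh|\le(\pi/2)^{1/2}E|\nabla h|$ (Pisier (1986)). With $h=\min\{\max(P,y),y+t\}$, this gives

$$t\min\{G(y),1-G(y+t)\}\le(\pi/2)^{1/2}\int_y^{y+t}\nu f.$$

Letting $t\downarrow0$, we get $\tau\le C\nu f$ almost everywhere. Hence $\tau/f\le Cf^{1/2}\nu^{3/2}\tau^{-1/2}$ almost everywhere on $\{\tau>0\}$.

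Let $\theta=1/(8r)$. For a Borel set $S\subseteq\{\tau>0\}$, the Cauchy-Schwarz and Jensen inequalities give

$$\int_S\frac{G(1-G)}f\le C\big[E\{|\nabla P|^3\tau(P)^{\theta-1}\}\big]^{1/2}\Big(\int_S\tau^{-\theta}\Big)^{1/2}\le C\Big(\int_S\tau^{-\theta}\Big)^{1/2}.\tag{S.4}$$

The last step uses Hölder's inequality and the fact that $\tau(P)$ is uniform on $(0,1/2)$.

*Step 3: a cutoff adapted to the tails.* Fix $0<\zeta<1/2$. Choose $0<y_0<y_1<\cdots$ with $\tau(y_i)=\zeta2^{-4ri}$. Markov's inequality gives $y_0\le(2/\zeta)^{1/2}$. We define a smooth $\chi:[0,\infty)\to[0,1]$ in one of two ways.

- If $y_{i+1}-y_i\ge2^{-i}$ for some $i$, take the first such $i$. Let $\chi=1$ on $[0,y_i]$ and $\chi=0$ beyond $y_i+2^{-i}$, with $|\chi^{(l)}|\le C2^{il}$ for $l\le r$.
- Otherwise $y_i\uparrow y_\infty\le y_0+2$, and $P\le y_\infty$ almost surely. Let $\chi=1$ on $[0,y_\infty]$ and $\chi=0$ beyond $y_\infty+1$.

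Define $\chi$ on the negative half-line in the same way from the lower tail. Put $\psi_a'(y)=ay^{a-1}\chi(y)$, so that $\Delta_a'(y)=ay^{a-1}\{\chi(y)-1\}$.

In the first case, $|\Delta_a^{(l)}(y)|\le C2^{ri}(1+y)I(y>y_i)$ for $y>0$ and $1\le l\le r$. By the Cauchy-Schwarz inequality,

$$E[\{\Delta_a^{(l)}(P)\}^2I(P>0)]\le C2^{2ri}\tau(y_i)^{1/2}=C\zeta^{1/2}.$$

In the second case this expectation is zero. The lower tail is treated alike. Thus (S.3) holds for some $\zeta$ that depends only on $d$, and we fix that $\zeta$.

Let $S=\{\chi>0,\tau>0\}$. In both cases, $S\cap[y_j,y_{j+1}]$ has length at most $2^{-j}$ for every $j$, and $\tau\ge\zeta2^{-4r(j+1)}$ there. Hence

$$\int_{S\cap(0,\infty)}\tau^{-\theta}\le\zeta^{-\theta}\Big\{y_0+\sum_{j\ge0}2^{-j}2^{(j+1)/2}\Big\}\le C.$$

The same holds on the negative half-line. Since $\chi$ vanishes for $|y|>(2/\zeta)^{1/2}+3$, we have $|\psi_a'|\le C$. Now (S.4) gives $\mathcal E(\psi_a)\le C$. $\square$

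### S4. Proof of Theorem 3

For a complex polynomial $H$ of degree at most $r/2$, put

$$P=\tfrac12\{X_2\operatorname{Re}H(X_1)+X_3\operatorname{Im}H(X_1)\}.$$

Its degree in $X_1$ is at most $m$, and its total degree is at most $r/2+1\le d$. Moreover,

$$T_1=\tfrac14E|H(X_1)-EH(X_1)|^2,\qquad Y\mid X_1\sim\mathcal N\big(0,\ v+\tfrac14|H(X_1)|^2\big).$$

*Part 1.* Let $z_1,\ldots,z_{r/2}$ be the roots of $z^r=-1$ in the upper half-plane, and let $H_0(s)=\prod_l(1-s/z_l)$. Then $|H_0(s)|^2=1+s^r$ for real $s$, and $\operatorname{Im}H_0'(0)=\sum_l\operatorname{Im}z_l>0$. Take $H(x)=H_0(\delta x)$. As $\delta\to0$, we have $T_1\asymp T_3\asymp\delta^2$, $T_2\to1/4$ and $E(P^2)\to1/4$.

After a fixed rescaling, $Y$ given $X_1$ is $\mathcal N(0,1+V)$, where $V=(\delta X_1)^r/(1+4v)\ge0$. For small $\delta$, $\operatorname{pr}(V\le1)\ge1/2$, so (C2) holds with a fixed $b$. The divergence of the law of $(X_1,Y)$ from $F\otimes\mathcal N(0,1)$ is

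$$E\{V-\log(1+V)\}/2\le E(V^2)/4=O(\delta^{2r}).$$

Let $G_V(y)=\Phi\{y(1+V)^{-1/2}\}$. Since $D(u,y)=\operatorname{cov}\{I(X_1\le u),G_V(y)-\Phi(y)\}$, the integrand of (1.1) is at most

$$\frac{E\{G_V(y)-\Phi(y)\}^2}{G(y)\{1-G(y)\}}.$$

By symmetry, take $y\le0$. Then $\Phi\le G_V\le1/2$ and $G(1-G)\ge G/2\ge\Phi/2$. On the event $\{V\le1/4\}$,

$$\{G_V(y)-\Phi(y)\}^2\le V^2y^2e^{-4y^2/5}\le CV^2\Phi(y).$$

The complementary event contributes to the numerator at most

$$\min\{G(y),\operatorname{pr}(V>1/4)\}\le\{G(y)\operatorname{pr}(V>1/4)\}^{1/2}.$$

As $\int G^{-1/2}dG=2$ and $\operatorname{pr}(V>1/4)\le4^4E(V^4)$, we obtain

$$MBKR(X_1,Y)\le CE(V^2)+C\{E(V^4)\}^{1/2}=O(\delta^{2r})=O(T_1^r).$$

*Part 2.* Let the support be $\{x_1,\ldots,x_s\}$, where $2\le s\le r$. Put $l=\lceil s/2\rceil\le r/2$, and put $x_{s+1}=x_s$ if $s$ is odd. For small $\delta>0$, the polynomial $1+\delta\prod_{i=1}^{2l}(x-x_i)$ is positive on $\mathbb R$. Its roots form conjugate pairs, so it equals $|H(x)|^2$ for some $H$ of degree exactly $l$.

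On the support $|H|=1$. Hence $Y$ is $\mathcal N(0,v+1/4)$ and independent of $X_1$, and (C1) and (C2) hold. Since $1\le l<s$, the polynomial $H$ is not constant on the support, so $T_1>0$. $\square$

### S5. Proof of Theorem 4

*Part 1.* Put $\eta^2=2\log(np)/n$. By Kiefer (1961), a bivariate empirical distribution function is farther than $\eta$ from its population version, in the supremum norm, with probability at most $Ce^{-n\eta^2}$, where $C$ is absolute. We work on the event that this happens for no pair $(X_k,Y)$, which has probability at least $1-C/n$. As $T_*\le1$, a large $C_2$ ensures that $\eta$ is less than half of every atom of each finitely supported law in $\mathcal F$.

Fix $k$. Put $\alpha=F(1-F)$, $\beta=G(1-G)$ and $\rho=D/(\alpha\beta)^{1/2}$, and mark empirical versions with hats. We have

$$|D|\le\min(\alpha,\beta),\quad|\widehat D-D|\le3\eta,\quad|\widehat\alpha-\alpha|\le\eta,\quad|\widehat\beta-\beta|\le\eta.$$

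We claim that

$$(\widehat\alpha\widehat\beta)^{1/2}|\widehat\rho-\rho|\le6\eta.\tag{S.5}$$

If $\min(\alpha,\beta)\ge\eta$, then $|\widehat\alpha\widehat\beta/(\alpha\beta)-1|\le3\eta/\min(\alpha,\beta)$. The left side of (S.5) is then at most $3\eta+3\eta|D|/\min(\alpha,\beta)\le6\eta$. Otherwise suppose, by symmetry, that $\alpha<\eta$ and $\alpha\le\beta$. Then $|\widehat D|\le\widehat\alpha\le2\eta$, and

$$\rho^2\widehat\alpha\widehat\beta\le2\eta(\rho^2\beta+\eta)\le2\eta(\alpha+\eta)\le4\eta^2.$$

This proves (S.5).

Let $\|\cdot\|$ be the $L^2$ norm under the product of the two empirical marginals, so that $\widehat{MBKR}=\|\widehat\rho\|^2$. For a continuous predictor,

$$\int_{\{\widehat\alpha>0\}}\widehat\alpha^{-1}\,d\widehat F=\sum_{i=1}^{n-1}\frac n{i(n-i)}\le C\log n,$$

and $\{\widehat\alpha=0\}$ has empirical mass $1/n$. The same holds for $Y$. For a finitely supported predictor, the integral is bounded. In that case $\widehat\alpha$ vanishes on the support only at its largest point, where $\rho=\widehat\rho=0$. Hence (S.5) gives, for a suitable $C_1$,

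$$\|\widehat\rho-\rho\|^2\le C\eta^2(\log n)^2+2/n\le t_n.$$

If $k\notin\mathcal A$, then $\rho=0$, and so $k\notin\widehat{\mathcal A}$.

If $k\in\mathcal A$, Theorem 1 gives $M_k=MBKR(X_k,Y)\ge cC_2t_n$. The quantity $\|\rho\|^2$ is at least half the average of $\rho^2(X_{i,k},Y_j)$ over $i\ne j$. This average is a U-statistic with mean $M_k$ and a kernel in $[0,1]$. By Hoeffding (1963, Section 5), it obeys the Chernoff bounds for a mean of $\lfloor n/2\rfloor$ independent copies of its kernel. It therefore falls below $M_k/2$ with probability at most $\exp(-\lfloor n/2\rfloor M_k/8)$.

For large $C_2$, this probability is at most $1/(np)$, and $M_k>16t_n$. Outside these exceptional events, every $k\in\mathcal A$ satisfies $\|\widehat\rho\|\ge M_k^{1/2}/2-t_n^{1/2}>t_n^{1/2}$.

*Part 2.* If $X_1$ is retained, it is among the best $N$ of $X_1,X_4,\ldots,X_p$. This event involves only the observations of $(Y,X_1,X_4,\ldots,X_p)$ and the tie-breaking. By Theorem 3 and Pinsker's inequality, their law is within total variation distance $C(nT_1^r)^{1/2}=o(1)$ of a law under which these $p-2$ predictors are independent, identically distributed and independent of $Y$. Under that law, the event has probability at most $N/(p-2)$ by exchangeability. $\square$

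### S6. Proof of Theorem 5

Put $\kappa=\sup|D|$.

*Part 1.* We first show that

$$MBKR(X,Y)\ge\kappa^4/4.\tag{S.6}$$

Let $|D(u,y)|=t>0$, so that $F(u),G(y)\ge t$. The set $\{u'\le u:F(u')>F(u)-t/4\}$ has $F$-measure at least $t/4$, because $\operatorname{pr}\{F(X)\le s\}\le s$. The analogous set for $y$ has $G$-measure at least $t/4$. Also,

$$|D(u,y)-D(u',y')|\le|F(u)-F(u')|+|G(y)-G(y')|,$$

so $|D|\ge t/2$ on the product of the two sets. The denominator in (1.1) is at most $1/16$, and (S.6) follows.

Assume that $J_k>0$. Write $Y=A+XB$, where $(A,B)$ is independent of $X$ and $B=\mu_1+\sigma_1\xi$, with $\mu_1,\sigma_1$ the coefficients of $X$ in $\mu,\sigma$. Then $J_k=\operatorname{var}(X)E(\mu_1^2+\sigma_1^2)$. Lemma 1 gives $\|A\|_q\le C$ and $\|B\|_q\le CJ_k^{1/2}$. Since $(s,t)\mapsto E|s+t\xi|$ is a norm on $\mathbb R^2$, it also gives $\|B\|_1\ge cJ_k^{1/2}$. By Hölder's and Markov's inequalities, for suitable constants,

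$$\operatorname{pr}\big(|A|\le C,\ cJ_k^{1/2}\le|B|\le C\big)\ge c.\tag{S.7}$$

Choose three separated bounded intervals $S_1<S_2<S_3$, each of the form $(u,u']$ and of positive $F$-measure. Let

$$g(x)=\lambda\frac{I(x\in S_1)}{\operatorname{pr}(X\in S_1)}-\frac{I(x\in S_2)}{\operatorname{pr}(X\in S_2)}+(1-\lambda)\frac{I(x\in S_3)}{\operatorname{pr}(X\in S_3)},$$

where $\lambda\in(0,1)$ is chosen so that $E\{g(X)X\}=0$. Clearly $Eg(X)=0$. If $h$ is convex on the hull of the three intervals, then $E\{g(X)h(X)\}\ge0$. To see this, subtract from $h$ the affine function that agrees with it at one point in each gap; the difference times $g$ is nonnegative. The inequality is strict for $h(x)=x^2$.

Let $\psi_0(y)=(1+y^2)^{1/2}$, which is convex with positive second derivative. By (S.7), the function $x\mapsto E\psi_0(A+xB)-cJ_kx^2$ is convex on the hull for some $c>0$. Therefore $E\{g(X)\psi_0(Y)\}\ge cJ_k$.

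Replacing $\psi_0$ by $\psi=\min(\psi_0,R)$ changes this expectation by at most $CR^{1-q}$. Take $R=(C'/J_k)^{1/(q-1)}$ with $C'$ large. The function $g$ is a linear combination of six indicators $I(x\le u)$ and has mean zero, while $\int|\psi'|\le2R$. Hence

$$cJ_k\le E\{g(X)\psi(Y)\}\le CR\kappa.$$

Thus $\kappa\ge cJ_k^{q/(q-1)}$, and (S.6) completes the proof.

*Part 2.* Each $X_k$ has total effect $\delta^2$ on each of $\mu$ and $\sigma$, so $J_k=2\delta^2$. Put

$$Z=X_1+\mathrm iX_2,\qquad Z'=X_3+\mathrm iX_4,\qquad\omega=\mathrm i+\delta ZZ'.$$

Model (3.2) reads $Y=\operatorname{Re}\omega+\xi\operatorname{Im}\omega$. When $\operatorname{Im}\omega>0$, the conditional density of $Y$ given $\mathbf x$ is $\pi^{-1}\operatorname{Im}\{1/(y-\omega)\}$, which is harmonic in $\omega$.

Given $(Z,|Z'|)$, the point $\omega$ is uniform on the circle of radius $\delta|ZZ'|$ about $\mathrm i$. If this radius is less than one, the closed disc lies in the upper half-plane. The mean value property then shows that $Y$ given $(Z,|Z'|)$ is exactly standard Cauchy. Hence the total variation distance between the law of $(Z,Y)$ and the product of the law of $Z$ with the standard Cauchy law is at most

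$$\operatorname{pr}(|ZZ'|\ge1/\delta)\le\operatorname{pr}(|Z|^2+|Z'|^2\ge2/\delta)=(1+\delta^{-1})e^{-1/\delta}.$$

The same holds for $(Z',Y)$. This proves the total variation bound for all four predictors and gives $\kappa\le2(1+\delta^{-1})e^{-1/\delta}$.

The integrand of (1.1) is at most one, so it is at most its own square root. As $X_k$ and $Y$ are continuous,

$$MBKR(X_k,Y)\le\kappa\Big[\int_0^1\{u(1-u)\}^{-1/2}\,du\Big]^2=\pi^2\kappa.\qquad\square$$
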